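\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Open shop scheduling games with\\ player-specific waiting costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies cooperative games arising from open shop problems with unit execution times and an initial schedule. Atay, Calleja and Soteras proved that these games are balanced when all players have the same linear waiting cost. We prove balancedness, and compute a core allocation in polynomial time, when each player has her own non-decreasing concave cost. For linear costs with arbitrary weights the allocation has a closed form. The proof needs only a weaker property, block concavity, and on two or more machines this property is sharp: if any other non-decreasing function is added to the domain, the core can be empty. When coalitions may jump over outsiders who keep their positions, a domain containing all linear costs guarantees a non-empty core if and only if all its members are block concave.
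\end{abstract}

\section{Introduction}
In an \emph{open shop} \citep{gs76} each of $n$ jobs has to visit each of $m$ machines, in any order. Suppose that the jobs belong to different players, that waiting is costly, and that an initial schedule is in place. The players can save costs by moving to a better schedule. The question is whether the savings can be divided so that no coalition would gain more by rearranging its own operations, that is, whether the associated game has a non-empty core.

This line of research starts with the one-machine games of \citet{cpt89}. For one machine, non-linear costs are well understood: \citet{cetal94} obtain a core allocation for additive, weakly increasing costs, and \citet{ssf21} study convexity of the game under discounting and logarithmic costs. Parallel machines and batch machines are treated by \citet{hks99} and \citet{cbhs13}, respectively.

Open shop scheduling games are due to \citet{acs21}. Their main theorem assumes unit execution times and \emph{one linear cost function common to all players}. It states that the average of $m$ machine-based allocations lies in the core, and it remains true if a coalition may jump over outsiders who keep their positions. The journal version of their paper also shows that general open shop problems can have an empty core. Their allocation relies on the initial order of every machine being part of an optimal schedule, which can fail as soon as two players have different weights. We know of no later extension of their theorem.

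We keep unit execution times and determine how far the assumption on costs can be weakened. Call a non-decreasing cost function \emph{block concave} if, at the integers between two consecutive positive multiples of $m$, it lies on or above the chord joining its values at those multiples. Our main result, Theorem~\ref{thm:main}, is that the core is non-empty whenever each player has her own block concave cost. This covers arbitrary weights and all non-decreasing concave costs, and it holds even if coalitions may delay outsiders, provided they do not push them back in any queue. For linear costs we give a formula, which reduces to the rule of \citet{acs21} when the weights are equal. We also obtain a core allocation when all players share one non-decreasing convex cost.

For $m\ge2$ the domain in the main result cannot be enlarged. Given any non-decreasing function that is not block concave, one player with this cost among players with block concave costs can make the core empty, under the most restrictive notion of admissibility (Theorem~\ref{thm:max}). If jumps are allowed, the other players can even have linear costs (Theorem~\ref{thm:relax}), which gives an exact characterization.

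Two earlier ideas enter the positive result. One is the averaging inequality of \citet{acs21}, which Lemma~\ref{lem:avg} extends to non-linear costs. The other is to price positions by the dual of an assignment problem, as in assignment and permutation games \citep{ss71,tetal84,ct86}; permutation games are also used by \citet{hks99}. The form of our converse results is modelled on the maximal domain theorem of \citet{gs99} for Walrasian equilibria.

Section~\ref{sec:problems} describes the scheduling problems and Section~\ref{sec:games} the games. Section~\ref{sec:core} constructs core allocations. Section~\ref{sec:max} proves that the domain is maximal, and Section~\ref{sec:relax} gives the characterization for relaxed games.

\section{Open shop scheduling problems}\label{sec:problems}
Let $N$ be a set of $n$ jobs, identified with their owners, and let $M=\{1,\dots,m\}$ be the set of machines. Each job has one operation of length $1$ on each machine, and preemption is not allowed. A \emph{schedule} $s$ gives operation $(i,j)$ a starting time $t_i^j(s)\ge0$, in such a way that two operations sharing a job or a machine start at least one unit apart. The completion time of job $i$ is $C_i(s)=\max_j t_i^j(s)+1\ge m$. We write $\sigma_s^j(i)\in\{1,\dots,n\}$ for the \emph{position} of $i$ in the order in which machine $j$ processes the jobs. The position of an operation is at most the time at which it ends. Hence, for $h=1,\dots,m$,
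\begin{equation}\label{eq:pos}
\text{the $h$-th last operation of $i$ has position at most }\lfloor C_i(s)\rfloor-h+1 .
\end{equation}

A \emph{cost function} is a non-decreasing map $f:\mathbb R_+\to\mathbb R$. It is \emph{linear} if $f(t)=\alpha t$ for a weight $\alpha>0$. Player $i$ has a cost function $f_i$ and pays $c_i(s)=f_i(C_i(s))$. Put $c_T(s)=\sum_{i\in T}c_i(s)$. A schedule is \emph{optimal} if it minimizes $c_N$.

A cost function $f$ is \emph{block concave}, written $f\in\mathcal B_m$, if
\begin{equation}\label{eq:bc}
f(km+r)\ \ge\ \frac{m-r}{m}\,f(km)+\frac rm\,f\big((k+1)m\big)
\end{equation}
for all integers $k\ge1$ and $0\le r<m$. The class $\mathcal B_m$ contains every concave cost function, such as $\alpha t$, $\alpha\log(1+t)$ and $\alpha(1-e^{-\lambda t})$ with $\alpha,\lambda>0$. It also contains non-concave ones, such as a fixed penalty for missing a due date that is a multiple of $m$.

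A schedule is \emph{integral} if all starting times are integers. An operation that ends at time $t$ is then said to be in \emph{slot} $t$. Rounding all starting times down preserves feasibility and raises no cost, so lower bounds on $c_N$ need only be proved for integral schedules. We write $x^+=\max\{x,0\}$, and $\langle x\rangle$ for the element of $\{1,\dots,m\}$ congruent to the integer $x$ modulo $m$. Up to labelling, the following construction is that of \citet{aa84}.

\begin{algorithm}[Block schedule]\label{alg:block}
Take a bijection $\tau:N\to\{1,\dots,n\}$. If $\tau(i)=bm+a$ with $1\le a\le m$, process job $i$ on machine $j$ in slot $bm+\langle a+j-1\rangle$.
\end{algorithm}

In this schedule job $i$ is completed at time $m\lceil\tau(i)/m\rceil$. We also need a schedule without idle time. It comes from the standard edge colouring argument for unit time open shops (see \citealp{bjj93}).

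\begin{lemma}\label{lem:full}
Let $n=m+r$ with $0\le r<m$. There is an integral schedule that keeps all machines busy in slots $1,\dots,m+r$, in which $r$ jobs use slots $1,\dots,m$ and each of the other $m$ jobs uses all of the slots $m+1,\dots,m+r$.
\end{lemma}

\begin{proof}
Join $r$ jobs to slots $1,\dots,m$. Join the $a$-th remaining job to slots $m+1,\dots,m+r$ and $\langle a+1\rangle,\dots,\langle a+m-r\rangle$. This bipartite graph is $m$-regular, so by K\H{o}nig's theorem it splits into $m$ perfect matchings. Use one matching for each machine.
\end{proof}

The next two counting bounds are used in Sections~\ref{sec:max} and~\ref{sec:relax}.

\begin{lemma}\label{lem:count}
Let $s$ be an integral schedule and $R\subseteq N$.
\begin{enumerate}
\item[(a)] For every integer $t\ge0$, $\ \sum_{i\in R}\min\{m,(C_i(s)-t)^+\}\ge m(|R|-t)$.
\item[(b)] If $|R|\ge m$, the $m$ largest completion times in $R$ add up to at least $m|R|$.
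\end{enumerate}
\end{lemma}

\begin{proof}
(a) At most $mt$ of the $m|R|$ operations of $R$ lie in the first $t$ slots, and job $i$ has at most $\min\{m,(C_i(s)-t)^+\}$ operations in later slots.

(b) Let $U$ consist of $m$ jobs of $R$ with the largest completion times. The number of operations of $R$ in slot $t$ is at most
\[
\min\big\{m,|\{i\in R:C_i(s)\ge t\}|\big\}=|\{i\in U:C_i(s)\ge t\}|.
\]
Summing over $t\ge1$ gives the claim.
\end{proof}

\section{Unit time open shop scheduling games}\label{sec:games}
A \emph{problem} is a tuple $(N,M,(f_i)_{i\in N},s_0)$, where $s_0$ is the initial schedule. We abbreviate $\sigma_{s_0}$ to $\sigma_0$. Given a set $\mathcal{AS}(T)$ of admissible schedules for each coalition $T\subseteq N$, the associated game is
\[
v(T)=\sup_{s\in\mathcal{AS}(T)}\big(c_T(s_0)-c_T(s)\big).
\]
Writing $x(T)=\sum_{i\in T}x_i$, its \emph{core} is
\[
C(v)=\{x\in\mathbb R^N: x(N)=v(N),\ x(T)\ge v(T)\text{ for all }T\subseteq N\},
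\]
and the game is \emph{balanced} if $C(v)\neq\emptyset$.

Building on \citet{cetal93}, \citet{acs21} define admissibility by the following conditions, each imposed for all $i\in N\setminus T$ and $j\in M$:
\begin{gather}
\text{$i$ has the same set of predecessors on $j$ in $s$ and in $s_0$},\tag{1}\\
\sigma_s^j(i)=\sigma_0^j(i),\tag{$1'$}\\
t_i^j(s)=t_i^j(s_0),\tag{2}\\
t_i^j(s)\le t_i^j(s_0),\tag{3}\\
C_i(s)\le C_i(s_0).\tag{4}
\end{gather}
For $h\in\{2,3,4\}$, the game $v^h$ uses (1) and $(h)$, the \emph{relaxed} game $v^{h'}$ uses $(1')$ and $(h)$, and $\bar v^h$ uses $(h)$ alone. We add a game $v^*$, in which the only requirement is that no outsider moves back in a queue:
\begin{equation}
\sigma_s^j(i)\le\sigma_0^j(i)\quad\text{for all } i\in N\setminus T,\ j\in M.\tag{$*$}
\end{equation}
All these games are non-negative, because $s_0$ is always admissible. They give $N$ the same worth, denoted $v(N)$, because every schedule is admissible for $N$.

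\begin{proposition}\label{prop:order}
For every problem,
\[
v^2\le v^3\le v^4\le v^*\qquad\text{and}\qquad v^2\le v^{2'}\le v^{3'}\le v^{4'}\le v^*.
\]
If $s_0$ keeps every machine busy throughout $[0,n]$, then also $\bar v^2\le\bar v^3\le v^*$.
\end{proposition}

\begin{proof}
We have $(1)\Rightarrow(1')\Rightarrow(*)$ and $(2)\Rightarrow(3)\Rightarrow(4)$. If $s_0$ has no idle time, (3) gives $\sigma^j_s(i)\le t_i^j(s)+1\le t_i^j(s_0)+1=\sigma_0^j(i)$, which is $(*)$.
\end{proof}

Thus an element of $C(v^*)$ is in the core of all six games $v^h$, $v^{h'}$, and if $C(v^2)$ is empty then so are all six cores. The result that we extend is the following: if $f_i(t)=t$ for all $i$, then
\begin{equation}\label{eq:mu}
\bar\mu_i=C_i(s_0)-\sum_{j\in M}\lceil\sigma_0^j(i)/m\rceil
\end{equation}
defines an element of $C(v^4)$ and of $C(v^{4'})$ \citep[Theorems 10 and 12 of the arXiv version]{acs21}.

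\section{Non-emptiness of the core}\label{sec:core}
We attach a price to each position and charge every player for the positions that she holds initially. The first lemma says when this yields a core allocation.

\begin{lemma}\label{lem:price}
Let $u\in\mathbb R^N$ and $\pi_1\le\dots\le\pi_n$ satisfy
\begin{equation}\label{eq:price}
c_i(s)\ \ge\ u_i+\sum_{j\in M}\pi_{\sigma_s^j(i)}
\end{equation}
for all players $i$ and schedules $s$. Suppose that some schedule $\hat s$ gives equality for all $i$. Then $\hat s$ is optimal, and $C(v^*)$ contains the vector $x$ given by
\begin{equation}\label{eq:x}
x_i=c_i(s_0)-u_i-\sum_{j\in M}\pi_{\sigma_0^j(i)} .
\end{equation}
\end{lemma}

\begin{proof}
For every $s$ and $j$ we have $\sum_{i\in N}\pi_{\sigma_s^j(i)}=\sum_\ell\pi_\ell$. Summing \eqref{eq:price} over $N$ therefore gives $c_N(s)\ge u(N)+m\sum_\ell\pi_\ell=c_N(\hat s)$. So $\hat s$ is optimal and $x(N)=v(N)$.

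Let $s$ satisfy $(*)$ for $T$. On each machine, no outsider has a position with a higher price in $s$ than in $s_0$. Since the sum of all prices is constant, $\sum_{i\in T}\pi_{\sigma_s^j(i)}\ge\sum_{i\in T}\pi_{\sigma_0^j(i)}$. By \eqref{eq:price},
\[
c_T(s)\ \ge\ u(T)+\sum_{j\in M}\sum_{i\in T}\pi_{\sigma_0^j(i)}=c_T(s_0)-x(T).
\]
Hence $x(T)\ge v^*(T)$.
\end{proof}

The second lemma separates a player's cost into one term per machine. For $f(t)=t$ it is essentially Lemma 9 in the arXiv version of \citet{acs21}.

\begin{lemma}\label{lem:avg}
If $f\in\mathcal B_m$, then for every schedule $s$ and job $i$,
\[
f(C_i(s))\ \ge\ \frac1m\sum_{j\in M}f\big(m\lceil\sigma_s^j(i)/m\rceil\big).
\]
\end{lemma}

\begin{proof}
Write $\lfloor C_i(s)\rfloor=km+r$ with $k\ge1$ and $0\le r<m$. By \eqref{eq:pos}, the last $r$ operations of $i$ have positions at most $(k+1)m$, and the other $m-r$ have positions at most $km$. So the average is at most the right-hand side of \eqref{eq:bc}, and thus at most $f(km+r)\le f(C_i(s))$.
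\end{proof}

Together the two lemmas give the main result.

\begin{theorem}\label{thm:main}
Let $(N,M,(f_i)_{i\in N},s_0)$ be a unit time open shop problem with $f_i\in\mathcal B_m$ for all $i\in N$. Then $C(v^*)\ne\emptyset$. In particular, $v^h$ and $v^{h'}$ are balanced for $h=2,3,4$. An element of $C(v^*)$ can be found with $O(n^3+nm)$ arithmetic operations and evaluations of the cost functions.
\end{theorem}

\begin{proof}
Put $w_{i\ell}=f_i(m\lceil\ell/m\rceil)$ for $i\in N$ and $1\le\ell\le n$, and let the bijection $\tau$ minimize $\sum_i w_{i\tau(i)}$. By duality for the assignment problem, there are numbers $u_i$ and $\pi_\ell$ such that
\begin{equation}\label{eq:dual}
u_i+m\pi_\ell\le w_{i\ell}\quad\text{for all $i$ and $\ell$, with equality if }\ell=\tau(i).
\end{equation}
Then $m\pi_\ell=\min_i(w_{i\ell}-u_i)$. Each $w_{i\ell}$ is non-decreasing in $\ell$, so $\pi_1\le\dots\le\pi_n$. By Lemma~\ref{lem:avg} and \eqref{eq:dual}, every schedule $s$ satisfies
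\[
c_i(s)\ge\frac1m\sum_{j\in M}w_{i,\sigma_s^j(i)}\ge u_i+\sum_{j\in M}\pi_{\sigma_s^j(i)},
\]
which is \eqref{eq:price}. For the block schedule $\hat s$ of $\tau$,
\[
c_N(\hat s)=\sum_{i\in N}w_{i\tau(i)}=u(N)+m\sum_\ell\pi_\ell .
\]
So at $\hat s$ the sum of the inequalities \eqref{eq:price} is an equality, and hence each of them is. Lemma~\ref{lem:price} now applies. The Hungarian method finds $\tau$, $u$ and $\pi$ in $O(n^3)$ operations, and the $m$ initial orders then give \eqref{eq:x} in $O(nm)$ operations.\footnote{We regard the initial orders $\sigma_0^j$ as part of the input. If only starting times are given, sorting them adds $O(mn\log n)$ operations.}
\end{proof}

The games $\bar v^2$ and $\bar v^3$ can have an empty core even with equal weights \citep{acs21}. By Proposition~\ref{prop:order} and Theorem~\ref{thm:main}, with block concave costs this can happen only if the initial schedule has idle time.

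For linear costs, the assignment problem can be solved explicitly.

\begin{corollary}\label{cor:weights}
Let $N=\{1,\dots,n\}$ and $f_i(t)=\alpha_it$ with $\alpha_1\ge\dots\ge\alpha_n>0$. For $1\le k<n/m$ let $\beta_k=\alpha_{km+1}$, and let $e_{ik}$ be the number of machines $j$ with $\sigma_0^j(i)>km$. Then $C(v^*)$ contains the vector
\[
x_i=\alpha_i\big(C_i(s_0)-m\big)+\sum_{1\le k<n/m}\Big(m(\beta_k-\alpha_i)^+-\beta_ke_{ik}\Big).
\]
If all weights equal $1$, then $x=\bar\mu$.
\end{corollary}

\begin{proof}
Take $\pi_\ell=\sum_{k:\,km<\ell}\beta_k$ and $u_i=m\alpha_i-m\sum_k(\beta_k-\alpha_i)^+$. Then
\[
w_{i\ell}-m\pi_\ell=m\alpha_i-m\sum_{k:\,km<\ell}(\beta_k-\alpha_i)\ge u_i .
\]
Equality holds for $\ell=i$, since $\beta_k\ge\alpha_i$ if $km<i$ and $\beta_k\le\alpha_i$ otherwise. So \eqref{eq:dual} holds with $\tau$ the identity, and \eqref{eq:x} is the stated vector. The last claim follows from \eqref{eq:mu} and $m+\sum_ke_{ik}=\sum_j\lceil\sigma_0^j(i)/m\rceil$.
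\end{proof}

\begin{example}
Give the weights $(4,3,2,1)$ to the players in the following initial schedule, taken from \citet{acs21}:
\begin{center}
\begin{tabular}{c|c|c|c|c|}
\cline{2-5}
$m_1$&1&2&3&4\\ \cline{2-5}
$m_2$&3&4&1&2\\ \cline{2-5}
\end{tabular}
\end{center}
The initial cost is $34$ and the optimal cost is $26$, so $v(N)=8$. Multiplying \eqref{eq:mu} by the weights gives $(0,3,0,1)$, which distributes only half of the savings. In Corollary~\ref{cor:weights} we have $\beta_1=2$ and $e_{i1}=1$ for all $i$, and we obtain the core allocation $(2,4,0,2)$.
\end{example}

If the players are identical, different prices handle convex costs, such as quadratic costs or tardiness with respect to a common due date.

\begin{theorem}\label{thm:convex}
If all players of a unit time open shop problem have the same convex cost function $f$, then $C(v^*)\neq\emptyset$.
\end{theorem}

\begin{proof}
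Let $\gamma_m=f(m+1)-f(m)$, and $\gamma_d=f(d+1)-2f(d)+f(d-1)$ for integers $d>m$. These numbers are non-negative, and $f(t)=f(m)+\sum_{d\ge m}\gamma_d(t-d)^+$ for integers $t\ge m$. Put $u_i=f(m)$ and
\[
\pi_\ell=\sum_{d\ge m}\gamma_d\big\lceil(\ell-d)^+/m\big\rceil\qquad(\ell\ge1).
\]
The sequence $\pi$ is non-decreasing and vanishes for $\ell\le m$. We have
\[
\sum_{\ell=t-m+1}^t\lceil(\ell-d)^+/m\rceil=(t-d)^+,
\]
because both sides vanish for $t\le d$ and then grow by one with each unit of $t$. Hence
\begin{equation}\label{eq:window}
f(t)=f(m)+\pi_{t-m+1}+\dots+\pi_t\quad\text{for all integers }t\ge m.
\end{equation}
Taking $t=\lfloor C_i(s)\rfloor$ and using \eqref{eq:pos} gives \eqref{eq:price}.

If $n\le m$, a block schedule gives equality. Otherwise write $n=bm+r$ with $b\ge1$ and $0\le r<m$. Schedule $m+r$ jobs as in Lemma~\ref{lem:full}, followed by a block schedule of the remaining $(b-1)m$ jobs. There is no idle time, so positions coincide with slots. Apart from slots $\ell\le m$, whose price is zero, a job completed at time $t$ uses exactly the slots $t-m+1,\dots,t$. So \eqref{eq:window} gives equality in \eqref{eq:price}, and Lemma~\ref{lem:price} applies.
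\end{proof}

\section{Maximality of the domain}\label{sec:max}
We now show that no function can be added to $\mathcal B_m$ in Theorem~\ref{thm:main}. A preliminary lemma reduces the task to a violation of \eqref{eq:bc} with $k=1$.

\begin{lemma}\label{lem:shift}
Let $k\ge1$ be an integer, $\theta=(k-1)m$ and $h\in\{2,2'\}$, and let $(f_i)_{i\in N}$ be cost functions. Suppose that $C(v^h)=\emptyset$ for the problem $(N,M,(g_i)_{i\in N},s_0)$, where $g_i(t)=f_i(t+\theta)$. Then the same holds for some problem on $M$ in which each $i\in N$ has cost $f_i$ and there are $\theta$ further players, all with linear costs.
\end{lemma}

\begin{proof}
We may assume $k\ge2$. Let $H$ be a set of $\theta$ new players, each of weight $\Lambda>\sum_{i\in N}\big(g_i(C_i(s_0))-f_i(0)\big)$. For a schedule $s$ of $N$, let $\tilde s$ run a fixed block schedule of $H$ during $[0,\theta]$ and then run $s$ with delay $\theta$. Take $\tilde s_0$ as the initial schedule, and call the new game $\tilde v^h$. If $s$ is admissible for $T\subseteq N$, so is $\tilde s$. Hence $\tilde v^h(T)\ge v^h(T)$.

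We claim that $\tilde v^h(N\cup H)\le v(N)$. Take any integral schedule of $N\cup H$. Sort $H$ by increasing completion time and cut it into groups $H_1,\dots,H_{k-1}$ of size $m$. By Lemma~\ref{lem:count}(b) for $H_1\cup\dots\cup H_b$, the completion times in $H_b$ add up to at least $bm^2$, which is the corresponding sum in $\tilde s_0$. If one of these bounds is strict, then $H$ pays at least $\Lambda$ more than initially, and the schedule is worse than $\tilde s_0$.

If none is strict, then by induction $H_b$ fills slots $(b-1)m+1,\dots,bm$ on all machines. Indeed, the earlier slots are full, so each job of $H_b$ ends no earlier than $bm$, and hence exactly at $bm$. Thus $H$ pays its initial cost and no job of $N$ starts before $\theta$. The savings are then at most $v(N)$, which proves the claim.

If $x\in C(\tilde v^h)$, then $x(H)\ge0$, so $x(N)\le v(N)$. Also $x(T)\ge v^h(T)$ for all $T\subseteq N$. The restriction of $x$ to $N$ would lie in $C(v^h)$, a contradiction.
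\end{proof}

Let $f\notin\mathcal B_m$ be a cost function, and let $k$ be an index at which \eqref{eq:bc} fails. Since $f$ is non-decreasing, $f((k+1)m)>f(km)$. Define
\begin{equation}\label{eq:g}
g(t)=m\,\frac{f(t+(k-1)m)-f(km)}{f((k+1)m)-f(km)},\qquad \delta(d)=d-g(m+d),
\end{equation}
for $t\ge0$ and $d\in\{0,\dots,m\}$. Then $g(m)=0$, $g(2m)=m$, $\delta(0)=\delta(m)=0$, and $\delta$ is positive somewhere. Emptiness of the core is unaffected by adding a constant to a cost function, or by multiplying all cost functions by one positive number. Both operations preserve $\mathcal B_m$. In view of Lemma~\ref{lem:shift}, we can therefore work with $g$ instead of $f$.

\begin{theorem}\label{thm:max}
Let $m\ge2$ and let $f\notin\mathcal B_m$ be a cost function. There is a unit time open shop problem on $m$ machines in which one player has cost $f$, all other players have costs in $\mathcal B_m$, and $C(v^2)=\emptyset$. In this problem none of the games $v^h$, $v^{h'}$ $(h=2,3,4)$ and $v^*$ is balanced.
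\end{theorem}

\begin{proof}
Let $r$ be the largest index with $\delta(r)>0$, and put $q=m-r$. Then $r,q\ge1$. The players are $F$, with cost $g$, and the members of $A=\{a_1,\dots,a_m\}$ and $B=\{b_1,\dots,b_r\}$, whose costs are the following step functions of the completion time:
\begin{center}
\begin{tabular}{l|cccc}
&$[0,m]$&$(m,m+1]$&$(m+1,2m]$&$(2m,\infty)$\\ \hline
$a_1$&$0$&$m$&$m$&$2m$\\
$a_2,\dots,a_q$&$0$&$1$&$m$&$2m$\\
$a_{q+1},\dots,a_m$&$0$&$2m$&$2m$&$2m$\\
$b_1$&$0$&$1$&$m$&$m$\\
$b_2,\dots,b_r$&$0$&$0$&$0$&$2m$
\end{tabular}
\end{center}
These functions satisfy \eqref{eq:bc}, and they still do after being shifted to the right by $(k-1)m$ and extended by zero. So it suffices to find an initial schedule for these players with $C(v^2)=\emptyset$.

\medskip\noindent\emph{Step 1: every schedule costs at least $2m$.}
Suppose that an integral schedule $s$ has $c_N(s)<2m$, and put $d_i=C_i(s)-m\ge0$. Every player pays a non-negative amount. Lemma~\ref{lem:count}(a) with $R=A\cup\{b_1,F\}$ and $t=m$ gives
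\begin{equation}\label{eq:two}
\sum_{i\in R}\min\{m,d_i\}\ge2m .
\end{equation}
Each $i\in R\setminus\{F\}$ pays at least $\min\{m,d_i\}$. So $F$ pays less than $\min\{m,d_F\}$, and the choice of $r$ gives $d_F\le r$.

Nobody pays $2m$. Hence $a_{q+1},\dots,a_m$ finish at time $m$, and $a_1,b_2,\dots,b_r$ finish by time $2m$. The players $a_1,\dots,a_q,b_1$ must therefore contribute at least $2m-r=m+q$ to \eqref{eq:two}. At most one of them pays $m$ or more. If $a_1$ paid less than $m$, then $d_{a_1}=0$ and their contribution would be at most $m+q-1$. So $a_1$ pays $m$, and $a_2,\dots,a_q,b_1$ finish by time $m+1$.

Thus only $F$ and the $r$ players $a_1,b_2,\dots,b_r$ can finish after time $m+1$. Since $|N|=m+r+1$, Lemma~\ref{lem:count}(a) for $N$ and $t=m+1$ gives
\[
mr\le(r-1)+r(m-1)=mr-1,
\]
a contradiction.

\medskip\noindent\emph{Step 2: the initial schedule.}
Define $s_0$ by the following slots on machine $j$:
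\begin{center}
\begin{tabular}{l|cc}
&$j\le r$&$j>r$\\ \hline
$a_i$, if $i+j\le m+1$&$i+j-1$&$i+j$\\
$a_i$, if $i+j>m+1$&$i+j-m-1$&$i+j-m-1$\\
$b_i$&$m+\langle j-i+1\rangle$&$m+\langle j-i+1\rangle$\\
$F$&$m+j+1$&$j$
\end{tabular}
\end{center}
No job uses a slot twice. This is clear for $b_i$ and $F$. For $a_i$, the slots in each row increase strictly with $j$, those in the first row are at least $i$, and those in the second are less than $i$.

On a machine $j\le r$, the set $A$ fills slots $1,\dots,m$. The set $B$ uses the slots $m+1,\dots,2m$ except for the \emph{gap} $m+j+1,\dots,m+j+q$, and $F$ is in the first slot of the gap. On a machine $j>r$, the set $A\cup\{F\}$ fills slots $1,\dots,m+1$, and $B$ uses slots $m+j-r+1,\dots,m+j$, with $b_1$ last. So $s_0$ is a schedule. In it $a_1,\dots,a_q$ finish at time $m+1$, the rest of $A$ at time $m$, and $B$ at time $2m$.

\medskip\noindent\emph{Step 3: three coalitions.}
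In each of the following rearrangements the operations of outsiders stay in their slots, so (2) holds.

Coalition $T_1=A\cup\{F\}$ puts $a_i$ in slot $\langle i+j-1\rangle$ and $F$ in slot $m+\langle j-r\rangle$ on every machine $j$. For $j\le r$, the operations of $A$ do not move and $F$ stays within the gap. For $j>r$, all of $T_1$ still precedes all of $B$. So this is a schedule and (1) holds. Now $A$ finishes at time $m$ and $F$ at time $2m$, so $T_1$ pays $m$.

Coalition $T_2=B\cup\{F\}$ delays every operation of $b_1$ by one slot, and advances $F$ to slot $m+j$ on each machine $j\le r$. On those machines $F$ and $b_1$ exchange adjacent slots, and on the others $b_1$ is last. So this is a schedule and (1) holds. Now $F$ finishes at time $m+r$ and $b_1$ at time $2m+1$, so $T_2$ pays $r-\delta(r)+m$.

Coalition $T_3=A\cup B$ lets $a_1$ and $b_1$ exchange all their slots. Both precede $F$ on the machines $j\le r$, and both follow $F$ on the others. So (1) holds. Now $a_1$ pays $m$ and each of $b_1,a_2,\dots,a_q$ pays $1$, so $T_3$ pays $m+q$.

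The three payments add up to $4m-\delta(r)$, and every player belongs to exactly two of the coalitions. A vector $x\in C(v^2)$ would thus satisfy
\[
2v(N)=x(T_1)+x(T_2)+x(T_3)\ge2c_N(s_0)-4m+\delta(r).
\]
This contradicts Step 1, by which $v(N)\le c_N(s_0)-2m$. The last assertion of the theorem follows from Proposition~\ref{prop:order}.
\end{proof}

\begin{example}
Let $m=2$ and let $F$ have the tardiness cost $g(t)=2(t-3)^+$. Then $r=q=1$, and the initial schedule is
\begin{center}
\begin{tabular}{c|c|c|c|c|}
\cline{2-5}
$m_1$&$a_1$&$a_2$&$b_1$&$F$\\ \cline{2-5}
$m_2$&$a_2$&$F$&$a_1$&$b_1$\\ \cline{2-5}
\end{tabular}
\end{center}
It costs $6$, and $v(N)=2$. The coalitions $\{a_1,a_2,F\}$, $\{b_1,F\}$ and $\{a_1,a_2,b_1\}$ can save $2$, $2$ and $1$. Since $2+2+1>2v(N)$, the core is empty.
\end{example}

\section{Relaxed unit open shop scheduling games}\label{sec:relax}
Theorem~\ref{thm:max} leaves room for other domains that contain the linear costs, guarantee balancedness, and are not comparable with $\mathcal B_m$. We do not settle whether such domains exist for $v^2$, $v^3$ and $v^4$. For the relaxed games they do not.

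\begin{theorem}\label{thm:relax}
Let $m\ge2$ and let $f\notin\mathcal B_m$ be a cost function. There is a unit time open shop problem on $m$ machines in which one player has cost $f$, all other players have linear costs, and $C(v^{2'})=\emptyset$.
\end{theorem}

\begin{proof}
Take $g$ and $\delta$ from \eqref{eq:g}, and let $\delta^*=\max_d\delta(d)>0$. Among the maximizers choose $r$ so that $\rho=\min\{r,m-r\}$ is smallest, and put $q=m-r$. Then $\rho\ge1$. Choose $0<\varepsilon<1$ such that
\begin{equation}\label{eq:eps}
\delta(d)\le\delta^*-\varepsilon\rho\quad\text{whenever }\delta(d)<\delta^*.
\end{equation}
Let $N$ be the union of disjoint sets $A$ and $B$ with $|A|=m+r$ and $|B|=q$, so that $|N|=2m$. One player $F\in A$ has cost $g$, the rest of $A$ have cost $t-m$, and the players of $B$ have cost $\varepsilon(t-m)$. By Lemma~\ref{lem:shift} and the remarks after \eqref{eq:g}, it suffices to find an initial schedule for these players with $C(v^{2'})=\emptyset$. Put
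\[
\Gamma=rm+\varepsilon qm=(1-\varepsilon)rm+\varepsilon m^2 .
\]

\noindent\emph{Step 1: every schedule costs at least $\Gamma-\delta^*+\varepsilon\rho$.}
Let $s$ be integral, $d_i=C_i(s)-m$ and $e_i=\min\{m,d_i\}$. Lemma~\ref{lem:count}(a) with $t=m$ gives $e(A)\ge rm$ and $e(N)\ge m^2$. Player $F$ pays at least $e_F-\delta(e_F)$, so
\[
c_N(s)\ge(1-\varepsilon)e(A)+\varepsilon e(N)-\delta(e_F)\ge\Gamma-\delta(e_F).
\]
If $\delta(e_F)<\delta^*$, the claim follows from \eqref{eq:eps}.

Otherwise $0<d_F=e_F<m$ and $\min\{d_F,m-d_F\}\ge\rho$. Let $U$ consist of $m$ jobs with the largest completion times. By Lemma~\ref{lem:count}(b), $d(U)\ge m^2$. If $F\notin U$, then $d(N\setminus U)\ge d_F$. If $F\in U$, then $e(U)\le m^2-(m-d_F)$, and hence $d(N\setminus U)\ge e(N)-e(U)\ge m-d_F$. In both cases $d(N)\ge m^2+\rho$. Therefore
\[
c_N(s)=(1-\varepsilon)d(A)+\varepsilon d(N)-\delta^*\ge\Gamma-\delta^*+\varepsilon\rho .
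\]

\noindent\emph{Step 2: the initial schedule.}
Schedule $A$ as in Lemma~\ref{lem:full}, with $F$ among the $r$ jobs that finish at time $m$. Number the machines so that $F$ is on machine $j$ in slot $j$, and hence in position $j$. Let $D$ be the set of the $m$ jobs that finish at time $m+r$. Append a block schedule of $B$ in slots $m+r+1,\dots,2m+r$. This schedule $s_0$ costs $mr+\varepsilon q(m+r)=\Gamma+\varepsilon qr$. By Step 1,
\begin{equation}\label{eq:vN}
v(N)\le\delta^*+\varepsilon(qr-\rho).
\end{equation}

\noindent\emph{Step 3: the core is empty.}
For $a\in D$, the players $F$ and $a$ can exchange all their slots. This satisfies $(1')$ and (2), so $v^{2'}(\{F,a\})\ge r-g(m+r)=\delta^*$.

Next, take the block schedule of an order that lists $F$ first, then the rest of $A$, and then $B$. It costs $\Gamma$, and it keeps $F$ in slot $j$ and position $j$ on each machine $j$. Hence $v^{2'}(N\setminus\{F\})\ge\varepsilon qr$.

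Suppose that $x\in C(v^{2'})$. The last inequality and \eqref{eq:vN} give $x_F\le\delta^*-\varepsilon\rho$. So $x_a\ge\varepsilon\rho$ for all $a\in D$. Fix $a\in D$. Since $x\ge0$,
\[
v(N)\ge(x_F+x_a)+x(D\setminus\{a\})\ge\delta^*+(m-1)\varepsilon\rho .
\]
Comparing with \eqref{eq:vN} gives $m\rho\le qr=\rho(m-\rho)$, which is impossible.
\end{proof}

Combining the positive and negative results yields the characterization.

\begin{corollary}
Let $m\ge2$, let $h\in\{2',3',4',*\}$, and let $\mathcal D$ be a set of cost functions that contains all linear ones. The game $v^h$ is balanced for every unit time open shop problem on $m$ machines with costs in $\mathcal D$ if and only if $\mathcal D\subseteq\mathcal B_m$.
\end{corollary}

\begin{proof}
By Proposition~\ref{prop:order}, $C(v^*)\subseteq C(v^h)\subseteq C(v^{2'})$. Apply Theorems~\ref{thm:main} and~\ref{thm:relax}.
\end{proof}

\end{document}
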